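# ON THE PRICE OF LOG-CONCAVITY IN RATIO IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

Chen and Shao showed that ratio importance sampling, with its best sampling density, estimates a ratio of normalizing constants with asymptotic relative variance at most 4 in every dimension. We study what remains of this result when the draws must come from at most $k$ log-concave densities on $\mathbb R^d$. Consider pairs of log-concave targets under which the second moments of affine functions agree within a factor $\kappa^2\ge4$. For $k\ge\max\{e^{\sqrt d},C_0d^4\log^2\kappa\}$, the optimal asymptotic standard deviation has worst-case order exactly

$$\frac{d\log\kappa}{\log k}+\log(d\kappa).$$

Thus, for fixed $\kappa$ and unrestricted $k$, the worst-case variance is of order $\log^2d$, whereas it is at least of order $d$ for path sampling along regular log-concave paths. For unrestricted $k$ and targets satisfying a tail condition, we also show that a Hardy-type norm replaces the $L_1$ distance of Chen and Shao. The lower bounds hold in the usual model that treats the baseline measure as unknown. The upper bounds use independent draws from densities tailored to the targets, with the sample size tending to infinity first.

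*Key words and phrases.* Bounded mean oscillation, entropy, log-concave density, optimal design, path sampling, ratio importance sampling, soft covering.

## 1. Introduction

Consider two distinct densities on $\mathbb R^d$ and the ratio of their normalizing constants,

$$\pi_i(\theta)=\frac{p_i(\theta)}{c_i},\quad i=1,2,\qquad r=\frac{c_1}{c_2}.\tag{1.1}$$

Bayes factors and likelihood ratios with missing data have this form. Given independent draws $\theta_1,\dots,\theta_n$ from a density $\pi$, Chen and Shao (1997) studied the ratio importance sampling estimator

$$\hat r_\pi=\frac{\sum_ip_1(\theta_i)/\pi(\theta_i)}{\sum_ip_2(\theta_i)/\pi(\theta_i)},\tag{1.2}$$

known in physics as umbrella sampling [Torrie and Valleau (1977)]. Its asymptotic relative variance is $\int(\pi_1-\pi_2)^2/\pi$. They proved that the minimum is $\|\pi_1-\pi_2\|_1^2\le4$, attained at $\pi_{\rm opt}\propto|\pi_1-\pi_2|$. They also proved that neither bridge sampling [Meng and Wong (1996)] nor path sampling [Gelman and Meng (1998)] does better.

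This bound does not involve the dimension. However, when the targets are far apart, $\pi_{\rm opt}$ consists of two separated pieces, and weighting them correctly amounts to knowing $r$. The standard class of densities with general polynomial-time samplers is the log-concave class. Within that class, annealing gives a variance of order $d$, up to logarithms, for problems such as volume computation [Lovász and Vempala (2006)]. It is natural to guess that a factor $d$ is the price of log-concavity.

We show that the price is only $\log^2d$, and we find how many sampling densities are needed to reach it. Let $\sigma_k^2$ be the optimal asymptotic relative variance with $k$ log-concave sampling densities, as defined in Section 2. For $\kappa\ge2$, call the targets *$\kappa$-comparable* if

$$\kappa^{-2}E_1\ell^2\le E_2\ell^2\le\kappa^2E_1\ell^2\quad\text{for every affine function }\ell,\tag{1.3}$$

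where $E_i$ is expectation under $\pi_i$. Our main result, Theorem 3.4, is that over all $\kappa$-comparable log-concave pairs,

$$\sup\sigma_k\asymp\frac{d\log\kappa}{\log k}+\log(d\kappa)\qquad\text{for }k\ge\max\{e^{\sqrt d},C_0d^4\log^2\kappa\}.\tag{1.4}$$

The constants are absolute. The lower bound limits any extension of the Chen–Shao theorem to log-concave sampling. The upper bound shows that their conclusion about path sampling survives in a strong form: between $N(0,I_d)$ and $N(0,4I_d)$, pooled log-concave samples beat every regular log-concave path by a factor of order at least $d/\log^2d$ in variance.

As in the source paper, the sampling densities may depend on the targets, and $n\to\infty$ with everything else fixed. Our constructions establish what variance is possible. They are not efficient algorithms.

Section 2 reviews current methods and defines $\sigma_k$. Section 3 contains the new bounds and identifies the norm that replaces the $L_1$ distance. Section 4 treats normal pairs and scale families, and Section 5 has concluding remarks. The longer proofs are in the Appendices.

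## 2. Current methods and their variances

Throughout, $C$ and $c$ are positive absolute constants, TV is half the $L_1$ distance, and $\operatorname{Ent}(q)=-\int q\log q$. We assume the tail condition

$$\int(\pi_1^2+\pi_2^2)e^{a_0|\theta|}\,d\theta<\infty\quad\text{for some }a_0>0.\tag{2.1}$$

It holds for all log-concave targets. We write $q_0$ for the log-concave density proportional to $e^{-a_0|\theta|}$.

### 2.1. Pooled ratio importance sampling

A *design* is a finite set $\mathcal D=\{q_1,\dots,q_k\}$ of densities $q_j=w_j/z_j$, with $w_j$ known and $z_j$ unknown. Take a proportion $s_j>0$ of the $n$ independent draws from $q_j$. The pooled estimator is (1.2) with $\pi$ replaced by $\hat q$, where

$$\hat q=\sum_j\frac{s_jw_j}{\hat z_j},\qquad \hat z_j=\frac1n\sum_{i=1}^n\frac{w_j(\theta_i)}{\hat q(\theta_i)}.$$

This is the estimator of Vardi (1985) and Gill, Vardi and Wellner (1988). The equations for the $\hat z_j$ are those of the reverse logistic regression of Geyer (1994).

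Call a bounded Borel function $h$ *admissible* for $\mathcal D$ if $\operatorname{Var}_qh\le1$ for all $q\in\mathcal D$, and put

$$\sigma(\mathcal D)=\sup\{E_1h-E_2h: h\text{ is admissible for }\mathcal D\}.\tag{2.2}$$

Truncation does not increase a variance. Hence the supremum is unchanged if we allow unbounded $h$ that are integrable under both targets. Adding densities to $\mathcal D$ cannot increase $\sigma(\mathcal D)$.

### 2.2. The information bound

A lower bound must exclude estimators that simply integrate $p_1$ and $p_2$. We use the model of Kong, McCullagh, Meng, Nicolae and Tan (2003), in which the $p_i$ and $w_j$ are known but the baseline measure is not. Bridge, path and ratio importance sampling are all valid in this model.

When $d\theta$ is replaced by $e^{th(\theta)}d\theta$, the sampling densities become proportional to $q_je^{th}$, and the ratio becomes $r_t=\int p_1e^{th}/\int p_2e^{th}$. The next lemma combines the known efficiency theory for this model with the design duality of Elfving (1952).

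**LEMMA 2.1.** (i) *Suppose that some member of $\mathcal D$ is everywhere positive and that $\int(\pi_1^2+\pi_2^2)/\sum_jq_j<\infty$. Then the pooled estimator satisfies $\sqrt n(\hat r/r-1)\to N(0,V(s))$ in distribution, and $\inf_sV(s)=\sigma^2(\mathcal D)$.*

(ii) *For any $\mathcal D$ and $v<\sigma^2(\mathcal D)$, there is a bounded $h$ with the following property. If $\hat r_n$ is any estimator based on $n$ draws, each from an adaptively selected member of $\mathcal D$, then for every $\delta>0$,*

$$\liminf_{n\to\infty}\ \sup_{|t|\le\delta}\ nE_t(\hat r_n/r_t-1)^2\ge v.$$

A proof is included in Appendix A. We now define

$$\sigma_k=\inf\{\sigma(\mathcal D):\mathcal D\text{ consists of at most }k\text{ log-concave densities}\},\qquad\sigma_\infty=\inf_k\sigma_k.$$

These quantities are affine invariant. The hypotheses of part (i) can always be met by adding $q_0$ to the design.

The function $h=\operatorname{sign}(\pi_1-\pi_2)$ is admissible for every design, so

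$$\sigma(\mathcal D)\ge\|\pi_1-\pi_2\|_1.\tag{2.3}$$

Thus, without a shape restriction, several densities are no better than $\pi_{\rm opt}$ alone.

We shall also use the following overlap inequality. If $\alpha=\int\min(q,q')>0$, then

$$|E_qh-E_{q'}h|\le\alpha^{-1/2}(\operatorname{sd}_qh+\operatorname{sd}_{q'}h).\tag{2.4}$$

To see this, compare both means with the mean under $\min(q,q')/\alpha$.

### 2.3. Log-concave densities

Log-concavity is preserved by products, linear images, conditioning on a linear image, and convolution. On the line, a log-concave density with mean 0 and variance 1 is at most $\min(1,Ce^{-c|x|})$. See Lovász and Vempala (2007) for background.

We need three deeper results about a log-concave density $q$ on $\mathbb R^d$ with covariance matrix $\Sigma$. First,

$$\operatorname{Var}_q(\log q)\le d,\qquad\operatorname{Ent}(q)\le d-\log\sup q.\tag{2.5}$$

The variance bound is due to Nguyen and to Wang. For both inequalities, see Theorem 2.3 and Corollary 4.5 of Fradelizi, Madiman and Wang (2016).

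Second, by Theorem 8 of Carbery and Wright (2001), every nonzero polynomial $P$ of degree at most 2 satisfies

$$\Pr\nolimits_q\{|P|\le tE_q|P|\}\le C\sqrt t,\qquad t>0.\tag{2.6}$$

Third, the solution of Bourgain's slicing problem by Klartag and Lehec (2025) gives

$$\operatorname{Ent}(q)\ge\tfrac12\log\det\Sigma-Cd.\tag{2.7}$$

### 2.4. Path sampling and annealing

Chen and Shao bounded the variance of path sampling below by a squared Hellinger distance. For log-concave paths, (2.5) immediately gives another bound, which we record for comparison.

**LEMMA 2.2.** *Let $q_\lambda$, $0\le\lambda\le1$, be a path of log-concave densities from $\pi_1$ to $\pi_2$. Suppose it is regular, in the sense that its normalizing constant and entropy are absolutely continuous in $\lambda$ and may be differentiated under the integral sign. Then, for any prior on $\lambda$, the path sampling estimator $\hat\xi$ of $-\log r$ satisfies*

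$$n\operatorname{Var}(\hat\xi)\ge\{\operatorname{Ent}(\pi_1)-\operatorname{Ent}(\pi_2)\}^2/d.$$

**PROOF.** Let $F(\lambda)$ be the Fisher information of the path. Equations (2.17) and (2.18) of Chen and Shao (1997) and the Cauchy–Schwarz inequality give $n\operatorname{Var}(\hat\xi)\ge(\int_0^1\sqrt F\,d\lambda)^2$. The derivative of $\operatorname{Ent}(q_\lambda)$ is $-\operatorname{Cov}(\log q_\lambda,\partial_\lambda\log q_\lambda)$, whose absolute value is at most $\sqrt{dF(\lambda)}$ by (2.5). □

Work since 1997 falls on two sides of this comparison. Without a shape restriction, Guédon, Baey and Kuhn (2024) attain the Chen–Shao variance by stochastic approximation, and Chehab, Hyvärinen and Risteski (2023) obtain bounded variance along mixture paths.

On the other side, Kalai and Vempala (2006) showed that about $\sqrt d$ phases are necessary for a class of log-concave annealing schemes in optimization. Kolmogorov (2018) proved a sample lower bound for one-parameter Gibbs families, and Ge, Lee and Lu (2020) proved a query lower bound, nearly linear in $d$, for log-concave integration. Micaletto (2026) gives finite-sample bounds for pooled estimators with a given collection of densities. These works do not optimize over arbitrary log-concave designs, and we know of no earlier bound of polylogarithmic order for that problem.

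## 3. Optimal log-concave designs and their theory

We begin with unrestricted $k$. Let $U$ be uniform on $[0,1]$. For bounded continuous $h$, and for integrable $f$ with $\int f=0$, define

$$\|h\|_*=\sup_{x,y\in\mathbb R^d}\operatorname{sd}\,h(x+Uy),\qquad\|f\|_{\mathcal H}=\sup\Big\{\int fh:\|h\|_*\le1\Big\}.$$

Thus $\|h\|_*$ is the largest bounded mean oscillation (BMO) norm of $h$ on a line.

**THEOREM 3.1.** *For any targets satisfying* (2.1), *log-concave or not,*

$$c\|\pi_1-\pi_2\|_{\mathcal H}\le\sigma_\infty\le\|\pi_1-\pi_2\|_{\mathcal H}.$$

*In particular, when $d=1$, $\sigma_\infty$ is equivalent to the norm of $\pi_1-\pi_2$ in the real Hardy space $H^1(\mathbb R)$.*

The proof is in Appendix B. Next we give two explicit lower bounds. Unlike Lemma 2.2, they do not require the sampling densities to form a path.

**THEOREM 3.2.** *Let $\pi_1$ and $\pi_2$ be log-concave. For every finite $k$,*

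$$\sigma_k\ge\frac{|\operatorname{Ent}(\pi_1)-\operatorname{Ent}(\pi_2)|-\log(k+2)}{\sqrt d+\log(k+2)+2}.\tag{3.1}$$

*For every nonzero polynomial $P$ of degree at most 2,*

$$\sigma_\infty\ge c\,\Big|\log\frac{E_2|P|}{E_1|P|}\Big|-C.\tag{3.2}$$

**PROOF.** Given a log-concave design $\{q_1,\dots,q_k\}$, put

$$h=\log(\pi_1+\pi_2+q_1+\dots+q_k).$$

Let $q$ be any of these $k+2$ densities, and write $h=\log q+R$ on its support. Then $R\ge0$ and $E_qe^R\le k+2$. By the inequalities of Jensen and Markov,

$$0\le E_qR\le\log(k+2),\qquad\Pr\nolimits_q\{R>\log(k+2)+t\}\le e^{-t}.$$

The tail bound gives $(E_qR^2)^{1/2}\le\log(k+2)+\sqrt2$. Together with (2.5), this shows that $\operatorname{sd}_qh$ is at most the denominator of (3.1). Since $E_qh=-\operatorname{Ent}(q)+E_qR$, the difference $|E_1h-E_2h|$ is at least the numerator. Now (3.1) follows from (2.2).

For (3.2), take $h=\log|P|$. By (2.6) and Markov's inequality, every log-concave $q$ satisfies

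$$\Pr\nolimits_q\{|h-\log E_q|P||>t\}\le Ce^{-t/2}.$$

Hence $\operatorname{sd}_qh\le C$ and $|E_qh-\log E_q|P||\le C$. Apply the first inequality to the members of the design and the second to the targets. □

The dimension-free concentration of $\log|P|$ used here is well known; see also Nazarov, Sodin and Volberg (2003). The next theorem supplies the matching construction.

**THEOREM 3.3.** *There is an absolute constant $C_0$ such that, if $\pi_1$ and $\pi_2$ are log-concave and $\kappa$-comparable, $\kappa\ge2$ and $k\ge C_0d^4\log^2\kappa$, then*

$$\sigma_k\le C\Big\{\frac{d\log\kappa}{\log k}+\log(d\kappa)\Big\}.\tag{3.3}$$

The proof is in Appendix C, and the idea is as follows. By (2.5), two log-concave densities with substantial overlap differ in entropy by only $O(\sqrt d)$. We replace each density of a chain by a group of $e^{O(L)}$ log-concave densities, each stretched along one or two random directions. The average of a group need not be log-concave, and it can span $L$ units of entropy. Nevertheless, every admissible function is nearly constant under this average. We then chain the averages, with $L$ of order $\log k$.

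**THEOREM 3.4.** *Let $d\ge1$, $\kappa\ge2$ and $\max\{e^{\sqrt d},C_0d^4\log^2\kappa\}\le k\le\infty$. The supremum of $\sigma_k$ over all $\kappa$-comparable log-concave pairs lies between two absolute constant multiples of*

$$\frac{d\log\kappa}{\log k}+\log(d\kappa).$$

*The pair $N(0,I_d)$, $N(0,\kappa^2I_d)$ attains this order.*

**PROOF.** The upper bound is Theorem 3.3. The stated pair satisfies (1.3). For $P(\theta)=|\theta|^2-d$, we have $E_1|P|\le\sqrt{2d}$ and $E_2|P|\ge d(\kappa^2-1)$, so (3.2) gives $\sigma_k\ge c\log(d\kappa)-C$. Also $\sigma_k\ge c$ by (2.3). Together these yield $\sigma_k\ge c\log(d\kappa)$.

The entropy difference is $d\log\kappa$. If it is at least $2\log(k+2)$, then (3.1) and $\log k\ge\sqrt d$ give $\sigma_k\ge cd\log\kappa/\log k$. Otherwise $d\log\kappa/\log k\le C$, and the preceding bound suffices. □

**REMARK 3.1.** The proof of Theorem 3.3 uses the slicing theorem (2.7), and conversely Theorem 3.3 implies it. Let $\pi_1$ be log-concave with mean 0 and covariance $I_d$, and let $\pi_2=N(0,I_d)$. For large $d$, take $\kappa=2$ and $k=\lceil e^{\sqrt d}\rceil$. Then (3.1) and (3.3) give $\operatorname{Ent}(\pi_2)-\operatorname{Ent}(\pi_1)\le Cd$.

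## 4. Two examples

Chen and Shao compared methods on a normal location pair and a normal scale pair, both on the line. We extend these examples in two directions.

**CASE 1 (Arbitrary normal targets).** Let $J=E_2\log(\pi_2/\pi_1)-E_1\log(\pi_2/\pi_1)$ be the Jeffreys divergence.

**THEOREM 4.1.** *For any two distinct nonsingular normal densities, $1+\sigma_\infty\asymp\log(2+J)$, with constants that do not depend on $d$.*

**PROOF.** By affine invariance, take $\pi_1=N(0,I_d)$ and $\pi_2=N(m,\operatorname{diag}(\lambda_j))$. Then

$$2J=\sum_j\{(\lambda_j-1)^2/\lambda_j+m_j^2(1+1/\lambda_j)\}.$$

Let $\lambda_1$ be the smallest eigenvalue, and put $P=\log(\pi_2/\pi_1)-E_1\log(\pi_2/\pi_1)$. We have $E_2P=J$ and

$$E_1P^2=\sum_j\{\tfrac12(1-1/\lambda_j)^2+m_j^2/\lambda_j^2\}\le2J/\lambda_1.$$

Thus $E_2|P|/E_1|P|\ge(J\lambda_1/2)^{1/2}$. For $Q=(\theta_1-m_1)^2$, we have $E_1Q/E_2Q\ge1/\lambda_1$. One of these two ratios is at least $(J/2)^{1/3}$, so (3.2) gives the lower bound.

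For the upper bound, let $\|h\|_*\le1$ and $Z\sim N(0,\operatorname{diag}(\min(1,\lambda_j)))$. Each target is the law of $Z+Y$ for an independent, possibly singular, normal vector $Y$. By Minkowski's inequality, $\phi(u)=Eh(Z+uY)$ satisfies $\|\phi\|_*\le1$. The averages of $\phi$ over an interval and over one of its halves therefore differ by at most $\sqrt2$. If $\eta$ is a negative power of 2, it follows that the averages over $[0,\eta]$ and $[1-\eta,1]$ differ by at most $C\log(1/\eta)$.

Put $t_j=\max(\lambda_j,1/\lambda_j)-1$ and $b_j=(\lambda_j-1)^2/\lambda_j$, so that $t_j^2\le b_j(2+b_j)$. For $0\le u\le1$, the Fisher information about $u$ in $Z+uY$ is at most

$$\sum_j\{m_j^2(1+1/\lambda_j)+2t_j^2\}\le C(1+J)^2.$$

So we may choose $\eta$ of order $1/(1+J)$ such that $|u-u'|\le\eta$ implies that the two laws are within total variation $1/2$. By (2.4) and (B.1) of Appendix B, $\phi$ then varies by at most $C$ on each end interval. Hence $|E_ih-Eh(Z)|\le C\log(2+J)$ for $i=1,2$, and Theorem 3.1 applies. □

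For $N(0,1)$ against $N(D,1)$ or $N(0,\Delta^2)$, this gives the orders $\log D$ and $\log\Delta$ as the parameters grow. These are the orders of the best normal paths in Tables 1 and 2 of Chen and Shao (1997). Thus no log-concave design improves on those paths by more than a constant factor. In high dimensions the situation is different.

**CASE 2 (Scale families).** Fix $\Delta>1$. For each $d$, let $\pi_1$ be any log-concave density that is symmetric about 0, and let $\pi_2(\theta)=\Delta^{-d}\pi_1(\theta/\Delta)$.

**THEOREM 4.2.** *The following hold as $d\to\infty$, uniformly in such $\pi_1$.*

(i) *If $\log k\ge\sqrt d$, then $\sigma_k\asymp d/\log k+\log d$, with constants depending only on $\Delta$.*

(ii) *If $k/\sqrt d\to\infty$ and $\log k=o(\sqrt d)$, then $\sigma_k\sim\sqrt d\log\Delta$.*

**PROOF.** We may assume that $\pi_1$ has covariance $I_d$. The pair is $\max(2,\Delta)$-comparable, and its entropy difference is $d\log\Delta$.

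(i) The upper bound is Theorem 3.3. The thin-shell estimate of Guédon and Milman (2011) gives $E_1(|\theta|-\sqrt d)^2\le Cd^{2/3}$. So $P=|\theta|^2-d$ has $E_1|P|\le Cd^{5/6}$ and $E_2|P|\ge d(\Delta^2-1)$. The lower bound follows from (3.1) and (3.2), as in Theorem 3.4.

(ii) The lower bound is (3.1). For the upper bound we use ordinary annealing. By a theorem of Ball (1988),

$$\|x\|=\Big\{d\int_0^\infty\pi_1(tx)t^{d-1}dt\Big\}^{-1/d}$$

is a norm. Polar integration shows that its unit ball has volume 1, so $\rho_s(x)=e^{-\|x\|/s}/(d!\,s^d)$ is a log-concave density. Since $\pi_1$ decreases along rays, $\pi_1(x)\|x\|^d\le1$.

Write $H=\operatorname{Ent}(\pi_1)$ and $s=e^{H/d}/d$. By (2.5), the event $|\log\pi_1+H|\le2\sqrt d$ has $\pi_1$-probability at least $3/4$. Its intersection with $\{\|x\|^d\le e^{H-4\sqrt d}\}$ has probability at most $e^{-2\sqrt d}<1/4$. Hence, with probability at least $1/2$, we have $\|x\|=sde^\tau$ with $|\tau|\le4/\sqrt d$. For such $x$,

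$$\frac{\rho_s(x)}{\pi_1(x)}\ge\rho_s(x)\|x\|^d=\frac{d^de^{-d}}{d!}\,e^{-d(e^\tau-1-\tau)}\ge\frac c{\sqrt d}.$$

Thus $\int\min(\pi_1,\rho_s)=\int\min(\pi_2,\rho_{\Delta s})\ge c/\sqrt d$.

Put $m=k-3$ and $b=\Delta^{1/m}$, and take the design consisting of $\pi_1$, $\pi_2$ and $\rho_{b^js}$, $0\le j\le m$. We have

$$\int\rho_s^2/\rho_{bs}=\{b^2/(2b-1)\}^d\le e^{d(b-1)^2}.$$

Apply (2.4) at the two ends and the Cauchy–Schwarz inequality at each intermediate step. This gives

$$\sigma_k\le Cd^{1/4}+m\{e^{d(b-1)^2}-1\}^{1/2}=(1+o(1))\sqrt d\log\Delta.\qquad\square$$

Table 1 summarizes this case. While $\log k=o(\sqrt d)$, pooling does not improve even the leading constant of the best annealing chain. The full gain is reached when $\log k$ is of order $d/\log d$.

**TABLE 1.** *Asymptotic relative variances in Case 2, for fixed $\Delta$ and large $d$*

| Method | Variance |
|---|---|
| Path sampling, any regular log-concave path | at least $d\log^2\Delta$ |
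| Best log-concave design, $k/\sqrt d\to\infty$ and $\log k=o(\sqrt d)$ | $(1+o(1))\,d\log^2\Delta$ |
| Best log-concave design, $\sqrt d\le\log k\le d/\log d$ | order $(d/\log k)^2$ |
| Best log-concave design, $\log k\ge d/\log d$ | order $\log^2d$ |
| Ratio importance sampling with $\pi_{\rm opt}$ | at most 4 |

## 5. Concluding remarks

The dimension-free bound of Chen and Shao cannot be attained with log-concave sampling densities. For log-concave targets with bounded $\kappa$, however, the unavoidable loss in variance is only of order $\log^2d$. The rest of the factor $d$ paid by annealing comes from using a chain, or from using too few densities.

Theorem 3.4 does not determine the worst case over general pairs when $k<e^{\sqrt d}$. The designs in Appendix C involve convolutions of the targets, and we have not counted the cost of evaluating them or the effect of Markov chain dependence. It remains to be seen whether some of the gain can be realized at moderate sample sizes for structured targets.

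## APPENDIX A

**Proof of Lemma 2.1.** (i) Put $f=\pi_1-\pi_2$, $\bar q=\sum_js_jq_j$ and $u_j=s_jq_j/\bar q$. Let $\mathbb G_ng=n^{-1}\sum_ig(\theta_i)-E_{\bar q}g$ and $B=\operatorname{diag}(s)-E_{\bar q}uu^T$. Then

$$b^TBb=\tfrac12\sum_{j,l}(b_j-b_l)^2E_{\bar q}u_ju_l.$$

One member of $\mathcal D$ overlaps all the others, so the kernel of $B$ consists of the constant vectors.

The errors $a_j=\log(\hat z_j/z_j)$, normalized to have sum zero, minimize the convex function

$$n^{-1}\sum_i\log\sum_ju_j(\theta_i)e^{-a_j}+s\cdot a.$$

Its expectation has gradient 0 and Hessian $B$ at the origin, and its derivatives through order three are bounded. Hence $a=O_p(n^{-1/2})$ and $Ba=\mathbb G_nu+o_p(n^{-1/2})$.

The vector $\beta=\int fu$ has sum zero, so $\beta=Bb$ for some $b$. Expanding the estimator gives

$$\log(\hat r/r)=\mathbb G_n(f/\bar q)+\beta\cdot a+o_p(n^{-1/2})=\mathbb G_ng+o_p(n^{-1/2}),$$

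where $g=f/\bar q+b\cdot u$. This proves asymptotic normality, with $V(s)=\sum_js_j\operatorname{Var}_{q_j}g$.

For every $h\in L^2(\bar q)$,

$$\sum_js_j\operatorname{Cov}_{q_j}(g,h)=\int fh+\sum_j(Bb-\beta)_jE_{q_j}h=\int fh.$$

By the Cauchy–Schwarz inequality and the density of bounded functions in $L^2(\bar q)$,

$$1/V(s)=\inf\Big\{\sum_js_j\operatorname{Var}_{q_j}h: h\text{ bounded},\ \int fh=1\Big\}.$$

The sum is linear in $s$ and convex in $h$. By the minimax theorem, the supremum of the right side over the simplex is $\inf_h\max_j\operatorname{Var}_{q_j}h=\sigma^{-2}(\mathcal D)$. By concavity, it is approached at interior points.

(ii) Choose an admissible $h$ with $(\int fh)^2>v$. The derivative of $\log r_t$ at 0 is $\int fh$. The selection rule does not depend on $t$, so the score is a sum of $n$ martingale differences. Each has conditional variance at most $1+o(1)$ as $t\to0$.

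Apply the van Trees inequality [Gill and Levit (1995)] with a smooth prior supported on $[-\delta',\delta']$, where $\delta'\le\delta$. Letting $n\to\infty$ and then $\delta'\to0$ gives the lower bound $(\int fh)^2$. □

## APPENDIX B

**Proof of Theorem 3.1.** The lower bound follows from the inequality

$$\operatorname{Var}_qh\le C\|h\|_*^2\quad\text{for every log-concave density }q.\tag{B.1}$$

To prove it, suppose that $\|h\|_*\le1$.

First let $d=1$, and standardize $q$ so that $q(x)\le Ce^{-c|x|}$. Let $h_j$ be the average of $h$ over $[-2^j,2^j]$. Then $|h_{j+1}-h_j|\le\sqrt2$, so

$$\int_{-2^j}^{2^j}(h-h_0)^2\le2^{j+1}(1+2j^2).$$

Summing over dyadic shells gives $\operatorname{Var}_qh\le C_1$ for an absolute constant $C_1$.

For general $d$, we use the localization lemma of Lovász and Simonovits (1993). If two continuous integrable functions $g_1,g_2$ have positive integrals, it provides $x,y\in\mathbb R^d$ and a nonnegative affine function $\ell$ on $[0,1]$ such that

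$$\int_0^1\ell(t)^{d-1}g_i(x+ty)\,dt>0,\qquad i=1,2.$$

By Gaussian smoothing, we may assume that $q$ is continuous. Suppose that $b<E_qh$ and $E_q(b-h)_+^2>C_1$, and apply the lemma to $(h-b)q$ and $\{(b-h)_+^2-C_1\}q$. Under the log-concave density proportional to $\ell(t)^{d-1}q(x+ty)$, the function $h(x+ty)$ then has mean greater than $b$ and satisfies $E(b-h)_+^2>C_1$. Its variance exceeds $C_1$, contradicting the case $d=1$. Letting $b\uparrow E_qh$ and repeating the argument for $-h$ proves (B.1).

For the upper bound, let $G\sim N(0,I_d)$ be independent of $U$. Enumerate as $q_1,q_2,\dots$ the densities of $x+Uy+\varepsilon G$ with $x$, $y$ and $\varepsilon>0$ rational. Each is log-concave and is bounded by a multiple of $q_0$.

Put $f=\pi_1-\pi_2$. By (2.1), $f/q_0\in L^2(q_0)$ and $\sigma_\infty<\infty$. Choose $h_k$ admissible for $\{q_0,\dots,q_k\}$ with $E_{q_0}h_k=0$ and $\int fh_k\ge\sigma_\infty-1/k$. A subsequence converges weakly in $L^2(q_0)$ to some $h$. Then $\int fh\ge\sigma_\infty$, and weak lower semicontinuity gives $\operatorname{Var}_{q_j}h\le1$ for all $j$.

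Let $h^M$ be the truncation of $h$ to $[-M,M]$. For rational $\varepsilon$, the function $h^{M,\varepsilon}(x)=Eh^M(x+\varepsilon G)$ is bounded and continuous. Conditioning on $U$ shows that $\operatorname{Var}h^{M,\varepsilon}(x+Uy)\le1$ for rational $x,y$, and hence for all $x,y$. Thus $\int fh^{M,\varepsilon}\le\|f\|_{\mathcal H}$. Let $\varepsilon\to0$ and then $M\to\infty$.

Finally, when $d=1$, (2.1) and $\int f=0$ imply that $f\in H^1(\mathbb R)$. By $H^1$–BMO duality [Fefferman and Stein (1972)], its norm is equivalent to the supremum of $\int fh$ over the unit ball of BMO. Truncation and smoothing restrict this supremum to bounded continuous $h$. □

## APPENDIX C

**Proof of Theorem 3.3.** We need two lemmas. The first part of the proof of Lemma C.1 is the soft covering argument of Wyner (1975) and Han and Verdú (1993). We write $I(\cdot\,;\cdot)$ for mutual information and fix $\varepsilon=10^{-4}$.

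**LEMMA C.1.** *Let a vector $Z\in\mathbb R^d$ and a $d\times m$ matrix $Y$ have a joint log-concave density. Let $U$ be independent of them and uniform on a box in $\mathbb R^m$. Let $L\ge1$, and suppose that for every $u$ in the box:*

(a) *$I(Y;Z+Yu)\le L$;*

(b) *the law of $Z+Yu$ is within total variation $\varepsilon$ of a member of a design $\mathcal D_0$.*

*Then one can add at most $e^{CL}$ log-concave densities to $\mathcal D_0$ so that, for every admissible $h$, some interval of length 800 contains $h(Z+YU)$ with probability at least $1-12\varepsilon$.*

**PROOF.** Let $g_u$ be the density of $Z+Yu$, and let $g_{u,y}$ be its conditional density given $Y=y$. The variable $\iota=\log(g_{u,Y}/g_u)(Z+Yu)$ satisfies $E\iota\le L$ and $Ee^{-\iota}\le1$. Hence $E\iota_+\le L+1\le2L$. With $T=e^{2L/\varepsilon}$, we get $\Pr(\iota>\log T)\le\varepsilon$.

Take $M=\lceil T/\varepsilon^2\rceil$ independent copies $y_1,\dots,y_M$ of $Y$, and put $\hat g_u=M^{-1}\sum_jg_{u,y_j}$. Split each $g_{u,y}$ into its part on $\{g_{u,y}\le Tg_u\}$ and the remainder. At a point $x$, the average of the first parts has variance at most $Tg_u(x)^2/M$. The remainders have expected mass at most $\varepsilon$. Therefore

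$$E\|\hat g_u-g_u\|_1\le\sqrt{T/M}+2\varepsilon\le3\varepsilon.$$

We can thus fix $y_1,\dots,y_M$ such that

$$E_U\operatorname{TV}(\hat g_U,g_U)\le2\varepsilon.\tag{C.1}$$

Add the densities $q_j=E_Ug_{U,y_j}$ to the design. Each is the convolution of the conditional law of $Z$ given $Y=y_j$ with the law of $y_jU$, so it is log-concave.

Let $h$ be admissible. Let $\phi(u)$ be the mean of $h$ under the first member of $\mathcal D_0$ within $\varepsilon$ of $g_u$. Chebyshev's inequality gives

$$\Pr\nolimits_{g_u}\{|h-\phi(u)|>100\}\le2\varepsilon.\tag{C.2}$$

Choose $j$ uniformly from $\{1,\dots,M\}$, and take independent copies $U,U'$. Given these, draw $\Theta\sim g_{U,y_j}$ and $\Theta'\sim g_{U',y_j}$ independently.

Given $j$ alone, $\Theta$ and $\Theta'$ are independent draws from $q_j$, so

$$\Pr\{|h(\Theta)-h(\Theta')|>100\}\le2\varepsilon.$$

Given $U$ alone, $\Theta$ has density $\hat g_U$, so (C.1) and (C.2) give

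$$\Pr\{|h(\Theta)-\phi(U)|>100\}\le4\varepsilon.$$

The same holds for $(\Theta',U')$. Consequently $\Pr\{|\phi(U)-\phi(U')|>300\}\le10\varepsilon$, and this bound remains true for some fixed value $u'$ of $U'$. One more use of (C.2) shows that $|h(Z+YU)-\phi(u')|\le400$ with probability at least $1-12\varepsilon$. □

The second lemma is a crude continuity estimate of a standard kind.

**LEMMA C.2.** *If $X$ is log-concave with covariance $I_d$, then $\operatorname{TV}(X,X+y)\le24d|y|$.*

**PROOF.** Assume that $EX=0$, and let $f$ be the density of $X$. Consider the compact convex set

$$K=\{E[Xw(X)]:0\le w\le2,\ Ew(X)=1\}.$$

For a unit vector $e$, let $\mu$ be the median of $e\cdot X$. The choice $w=2\cdot1\{e\cdot X>\mu\}$ shows that the support function of $K$ at $e$ is at least $E|e\cdot X-\mu|$. This is at least $1/4$, because the density of $e\cdot X$ is at most 1. So $K$ contains the ball of radius $1/4$.

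For $z$ in that ball, Jensen's inequality and (2.5) give

$$\log\frac{\sup f}{f(z)}\le2E\log\frac{\sup f}{f(X)}\le2d.$$

By log-concavity, $f((1-t)x+tz)\ge e^{-2dt}f(x)$ for $0<t<1$. Hence

$$\operatorname{TV}((1-t)X+tz,\,X)\le1-(1-t)^de^{-2dt}\le3dt.$$

Apply this with $z=0$ and $z=y/(4|y|)$, where $t/(1-t)=4|y|$. The triangle inequality and rescaling give $\operatorname{TV}(X,X+y)\le6dt\le24d|y|$. □

We now construct the design.

*Step 1: Chains.* Say that a design *controls* a law $\nu$ if, for every admissible $h$, some interval of length 800 contains $h$ with $\nu$-probability at least 0.99. A design controls each of its members, with the interval centered at the mean of $h$. Control is preserved when densities are added.

Say that two laws are *linked* if their total variation distance is at most $3/4$. For a given $h$, the intervals of two linked controlled laws must intersect. Hence, if $\mathcal D$ contains $\pi_1$ and $\pi_2$ and controls a chain of $N$ successively linked laws from one to the other, then

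$$\sigma(\mathcal D)\le800N.\tag{C.3}$$

*Step 2: A two-parameter family.* Choose coordinates in which $\pi_1$ has mean 0 and covariance $\kappa^{-2}I_d$. By (1.3), a vector $X$ drawn from either target satisfies

$$E|X|^2\le d,\qquad\operatorname{Cov}X\succeq\kappa^{-4}I_d.$$

It suffices to build a chain from the law of such an $X$ to $N(0,I_d)$, and then to join the two chains.

Let $G,G_1,G_2$ be standard normal vectors, independent of each other and of $X$. Let $\nu_{a,v}$ be the law of $aX+\sqrt vG$, which is log-concave. Conditioning on $X$ and comparing normal densities gives

$$\operatorname{TV}(\nu_{a,v},\nu_{a',v'})\le|a-a'|\sqrt{d/v}+d|\log(v'/v)|.\tag{C.4}$$

Put $v_0=10^{-4}d^{-3}\kappa^{-4}$. By Lemma C.2,

$$\operatorname{TV}(\nu_{1,0},\nu_{1,v})\le24d\kappa^2\sqrt{vd}\le1/2\quad\text{for }v\le2v_0.\tag{C.5}$$

Let $\mathcal D_0$ consist of $\nu_{1,0}$, $\nu_{1,1}$, $\nu_{0,1}$ and an $\varepsilon$-net in total variation chosen from

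$$\{\nu_{1,v}:v_0\le v\le2\}\cup\{\nu_{a,v}:0\le a\le1,\ 1/2\le v\le3\}.$$

By (C.4), we can arrange that $|\mathcal D_0|\le Cd^2\log\kappa$. Fix $L\ge1$.

*Step 3: From $\nu_{1,0}$ to $\nu_{1,1}$.* Put $H(v)=\operatorname{Ent}(\nu_{1,v})$. By de Bruijn's identity, $2H'(v)$ is the Fisher information of $\nu_{1,v}$, which is nonincreasing and at most $d/v$. Thus $H$ is increasing and concave, and $H'(v)\le d/(2v)$. The normal maximum entropy bound and (2.7) give

$$H(1)-H(0)\le\tfrac d2\log(4\pi e)+2d\log\kappa+Cd\le Cd\log\kappa.\tag{C.6}$$

For an interval $S=[\alpha,\beta]\subset[v_0,2]$, put $H(S)=H(\beta)-H(\alpha)$, and let $\nu_S$ be the uniform mixture of the $\nu_{1,v}$, $v\in S$. If $H(S)\le2L$, then $\nu_S$ can be controlled by adding $e^{CL}$ densities to $\mathcal D_0$. To see this, apply Lemma C.1 with

$$Z=X+\sqrt\alpha\,G,\qquad Y=\sqrt{\beta-\alpha}\,G_1,\qquad U\text{ uniform on }[0,1].$$

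Here $I(Y;Z+Yu)=H(\alpha+u^2(\beta-\alpha))-H(\alpha)\le2L$. The density of $U^2$ is at least $1/2$, so $\nu_S$ is at most twice the law of $Z+YU$. The exceptional probability under $\nu_S$ is therefore at most $24\varepsilon<0.01$.

Start from $S=[v_0,v_0(1+1/d)]$. It has $H(S)\le1/2$, and $\nu_S$ is linked to $\nu_{1,0}$ by (C.5). Given a current interval $S=[\alpha,\alpha+l]$ with $H(S)\le L$ and $\alpha+l<1$, move to $S'=[\alpha,\alpha+2l]$. By concavity, $H(S')\le2L$. There are two possibilities.

- If $H(S')\le L$, make $S'$ the current interval. This doubles the length, so it happens at most $\log_2(2d/v_0)$ times.
- If $H(S')>L$, move on to $[\alpha+l,\alpha+2l]$ and make it the current interval. By concavity, its increment is at most $L$, while the discarded interval has $H(S)>L/2$. The discarded intervals have disjoint interiors and lie in $[0,1]$. By (C.6), this happens at most $Cd\log\kappa/L$ times.

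Once the current interval contains 1, halve it repeatedly, keeping the point 1, until its length is at most $1/(4d)$. The last mixture is linked to $\nu_{1,1}$ by (C.4).

Every move is between an interval and one of its halves, so consecutive mixtures are linked. This part of the chain has at most $C\{d\log\kappa/L+\log(d\kappa)\}$ terms.

*Step 4: From $\nu_{1,1}$ to $\nu_{0,1}$.* For $0<\eta\le\min(1/2,L/d)$ and $0\le a\le1-\eta$, consider the square $S=[a,a+\eta]\times[1,1+\eta]$. Let $\nu_S$ be the uniform mixture of the laws with parameters in $S$. To control it, we condition on a noisy observation of $X$, as in the stochastic localization of Eldan (2013). Put

$$Z=aX+\sqrt{1-\eta}\,G,\qquad Y=\big(\eta X+\sqrt\eta\,G_1,\ \sqrt\eta\,G_2\big),$$

and let $U$ be uniform on $[0,1]\times[0,2]$. The pair $(Z,Y)$ has a log-concave density, and

$$Z+Yu\sim\nu_{a+\eta u_1,\;1-\eta+\eta|u|^2}.$$

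This law is covered by the net in $\mathcal D_0$. Since $E|X|^2\le d$ and $|u|^2\le5$, the Gaussian channel bound gives

$$\begin{aligned}I(Y;Z+Yu)&\le I(Y;X)+I(Y;Z+Yu\mid X)\\&\le\frac d2\log(1+\eta)+\frac d2\log\Big(1+\frac{5\eta}{1-\eta}\Big)\le6\eta d\le6L.\end{aligned}$$

The density of $(U_1,|U|^2)$ is at least $1/8$ on $[0,1]\times[1,2]$, so $\nu_S$ is at most 8 times the law of $Z+YU$. As $96\varepsilon<0.01$, Lemma C.1 controls $\nu_S$ with $e^{CL}$ additional densities.

Let $\eta_0$ and $\delta$ be the largest powers of 2 not exceeding $1/(4d)$ and $\min(1/2,L/d)$, respectively. Use the following sequence of squares.

1. Start with the square of side $\eta_0$ whose lower right corner is $(1,1)$. Double its side, keeping that corner, until the side is $\delta$.
2. Slide the square to the left in steps of $\delta/2$ until its lower left corner is $(0,1)$.
3. Halve its side, keeping that corner, until the side is $\eta_0$.

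Consecutive squares share at least a quarter of the area of each, so their mixtures are linked. By (C.4), the first mixture is linked to $\nu_{1,1}$ and the last to $\nu_{0,1}=N(0,I_d)$. This part of the chain has at most $C\{d/L+\log(2d)\}$ terms.

*Step 5: Counting.* Joining the chains for the two targets gives a controlled chain with

$$N\le C\{d\log\kappa/L+\log(d\kappa)\}$$

terms. In particular, $N\le Cd\log\kappa$. Hence the design has at most $C_2d^2(\log\kappa)e^{C_3L}$ members, all log-concave, where $C_2$ and $C_3$ are absolute constants.

Take $L=\log k/(2C_3)$. If $C_0$ is large enough, the assumption $k\ge C_0d^4\log^2\kappa$ ensures that $L\ge1$ and $C_2d^2\log\kappa\le\sqrt k$. The design then has at most $k$ members, and (3.3) follows from (C.3). □
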